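# The Price of Being Online in Active Linear Regression with Barely Enough Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees $n$ Gaussian covariate vectors in $\mathbf R^d$, labels $k\ge d$ of them, and fits least squares. We ask how much is lost by deciding online, in particular when $k$ is close to $d$ and the error $d/(k-d-1)$ of random sampling blows up. For streams of subexponential length, the best online error has order $d/(k-d+\log n)$. It is attained by thresholding the distance to the span of the points already labeled. Once $k-d\gg\log n$, no online rule beats random sampling by any constant factor. The best offline error has order $d/\big(k-d+\sqrt{\log\binom nk}\big)$, and we find its exact leading constant for every $k$. When $d$ points are chosen out of $2d$, the offline optimum is about $0.55\sqrt d$, while the online optimum has order $d/\log d$.

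## 1 Introduction

This paper compares online and offline selection of observations for linear regression. In the model of Riquelme, Johari and Zhang [18], covariate vectors arrive one at a time and a budget of $k$ labels must be spent on the spot. They label the vectors whose norm exceeds a threshold, and compare this rule with a lower bound that also holds offline. For Gaussian data the two bounds have the same form, which suggests that deciding online costs little.

Their upper bound needs $k$ to exceed a constant multiple of $d$. Consider instead a laboratory that can afford about one assay per coefficient of its model. Its error is governed by the few directions that the labeled specimens nearly fail to span, and large norms do nothing about those. Can careful selection remove this error? Should the laboratory store all its specimens before it chooses?

We answer both questions. First, we give a threshold rule that lowers the error at $k=d$ from order $d$ to $2d/\log n$ (Theorem 3.1). Second, we prove that this rule is optimal among online algorithms, up to a universal constant for every $k$, and up to a factor $1+o(1)$ when $k-d\gg\log n$ (Theorem 4.1). Third, we determine the offline optimum up to a factor $1+o(1)$ (Theorem 3.2). Deciding online turns out to be asymptotically free exactly when $(k-d)^2\gg\log\binom nk$. Below that scale it can cost a factor of order $\sqrt d/\log d$.

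The closest earlier guarantees come from worst-case subset selection. Greedy removal and volume sampling find $k$ rows whose inverse trace is at most $\frac{n-d+1}{k-d+1}$ times that of the whole pool [1, 5]. On Gaussian data this gives $(1+o(1))d/(k-d+1)$, the order of random sampling. The trace argument behind the lower bound of [18] gives only about $d/k$. At $k=d$ these results leave open the whole range from $1$ to $d$. Shmalo [19] recently found the exponential rate of the *worst* least singular value among square Gaussian submatrices, which concerns the opposite tail. Online selection with high-dimensional Gaussian data is studied in [4] for classification, within a class of margin-based policies. Gaps between optimal solutions and restricted algorithms are known in other random matrix problems [9, 13].

Section 2 fixes the setting. Section 3 presents the algorithm and the offline optimum, Section 4 gives the online lower bound, and Section 5 concludes. Full proofs are in the appendix.

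## 2 Problem Definition

The covariates $X^1,\dots,X^n$ are i.i.d. centered Gaussian with known covariance. After whitening, $X^i\sim\mathcal N(0,I_d)$. A label is $Y=X^T\beta^*+\epsilon$ with independent noise of variance $\sigma^2$. Let $\mathbf X_S$ be the matrix whose rows are the selected observations. If the selection ignores the labels, the mean squared error of least squares given $\mathbf X_S$ is $\sigma^2T(\mathbf X_S)$, where
$$T(\mathbf X)=\mathrm{Tr}\big((\mathbf X^T\mathbf X)^{-1}\big).$$
As in [18], $T$ is the objective. Its mean can be infinite when $k\le d+1$, so our results are stated in probability.

An *online* algorithm accepts or rejects $X^i$ irrevocably before seeing $X^{i+1}$, and accepts at most $k$ observations. It may use randomness, earlier labels and unlimited computation. The *offline* optimum is $T^*=\min_{|S|=k}T(\mathbf X_S)$. Write
$$r=k-d,\qquad H=\log\binom nk,\qquad\text{so that}\quad k\log\frac nk\le H\le k\log\frac{en}k .$$
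Throughout, $n$ and $k$ depend on $d$, and
$$d\to\infty,\qquad k\ge d,\qquad \liminf n/k>1,\qquad \log n=o(d).\tag{1}$$
"With high probability" (w.h.p.) means with probability tending to one.

Random sampling has $T=(1+o_P(1))d/r$ when $r\to\infty$, and $T$ of order $d$ when $r=0$ [20]. Norm thresholding behaves in the same way. Indeed, it does not look at directions, and under (1) all $n$ norms are $(1+o(1))\sqrt d$ w.h.p.

## 3 Algorithm and Main Results

### 3.1 Residual Thresholding Algorithm

We threshold only the part of an observation that lies outside the span of the labeled ones. This test is familiar from pivoted QR factorization [2] and online kernel regression [7].

> **Algorithm 1: Residual Thresholding.**
> 1. If $r\ge\frac12\log n$, set $\Gamma=0$. Otherwise set $\Gamma^2=\lceil\frac32\log n\rceil$. Set $S=\emptyset$.
> 2. For $i=1,2,\dots$, until $|S|=k$, add $i$ to $S$ if $\mathrm{dist}(X^i,\mathrm{span}\{X^j:j\in S\})\ge\Gamma$, or $|S|\ge d$, or $k-|S|=n-i+1$.
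> 3. Return the least squares estimate on $S$.

**Theorem 3.1.** *Under (1), Algorithm 1 achieves*
$$T(\mathbf X_S)\le(1+o_P(1))\,\frac{d}{\max(r,\frac12\log n)}.$$

The proof is in Appendix B. Section 4 shows that no online algorithm does essentially better.

### 3.2 The Offline Optimum

For $h>r\ge0$ define
$$I_r(h)=\frac18\int_r^h(v-r)\Big(3-\frac{2r}v\Big)dv=\frac{(h-r)(3h-7r)}{16}+\frac{r^2}4\log\frac hr ,$$
where the last term is zero if $r=0$. This function increases from $0$ to $\infty$.

**Theorem 3.2.** *Assume (1), and let $h>r$ solve $I_r(h)=H$. Then*
$$T^*=(1+o_P(1))\;d\,\frac{3h-r}{2h^2}.$$

Since $(h-r)^2/16\le I_r(h)\le3(h-r)^2/16$, the optimum has order $d/(r+\sqrt H)$. The two extreme cases are explicit.

**Corollary 3.3.** *If $r/\sqrt H\to\infty$, then $T^*=(1+o_P(1))d/r$. If $r/\sqrt H\to0$, then*
$$T^*=(1+o_P(1))\,\frac{3\sqrt3}{8}\,\frac d{\sqrt H}.$$

For example, among the square submatrices of a $2d\times d$ Gaussian matrix, the least squared Frobenius norm of the inverse is asymptotic to $\sqrt{27d/(128\log2)}\approx0.55\sqrt d$.

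### 3.3 Proof of Theorem 3.2

We outline the argument here and give it in full in Appendices C to E.

The first step computes the Laplace transform of $T$ for one Gaussian matrix, using the bidiagonal model [6]. A union bound over subsets then bounds $T^*$ from below. For square matrices the resulting exponent for the event $T\le d/x$ is $27x^2/64$. This exponent was derived by Coulomb gas methods in work on the Wigner time delay [10], and the complex version of the transform is studied in [3]. We give a direct proof for the range needed here.

The main step shows that the union bound is tight. Tilt the Gaussian law by $e^{-\theta T}$ until the target value of $T$ is typical. This costs entropy of order $H$. Yet if a fixed fraction of the rows is hidden, the log-likelihood ratio of the remaining rows fluctuates by only $O(H/d)$. Even heavily overlapping subsets are therefore nearly independent, and a second moment argument applies. When $n/k$ is bounded, it succeeds with constant probability. We raise this probability by concentration, in the spirit of Frieze [8], and then repair the few singular values that concentration does not control.

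## 4 Lower Bound

**Theorem 4.1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, under (1), every online algorithm satisfies*
$$T(\mathbf X_S)\ge(1-\varepsilon)\,\frac d{\max(r,\,C_\varepsilon\log n)}$$
*with probability $1-o(1)$, uniformly over algorithms.*

The proof is in Appendix F. The trace itself is hard to follow over time, because it may be dominated by a few eigenvalues, on which the algorithm has a strong influence. We follow a geometric mean of $w$ consecutive ratios of elementary symmetric polynomials of the eigenvalues. (Single ratios of this kind occur in the analysis of volume sampling [11].) Whatever the algorithm has done, the next change of this potential is driven by a quadratic form with trace $w$ and norm at most one. None of the $n$ candidates can lower that form by more than $O(\sqrt{w\log n})$. Newton's inequalities let us shrink $w$ as the budget runs out, which makes the errors summable.

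**Corollary 4.2.** *Under (1), the best online error has order $d/(r+\log n)$. It is $(1+o_P(1))T^*$ if and only if $r/\sqrt H\to\infty$.*

*Proof.* Theorems 3.1 and 4.1 give the order. They also give the value $(1+o_P(1))d/r$ when $r\gg\log n$. Note that (1) implies $\log n=o(\sqrt H)$. Pass to a subsequence on which $r/\sqrt H\to\rho$. By Theorem 3.2, the ratio of offline to online error tends to $0$ if $\rho=0$ and to $1$ if $\rho=\infty$. Otherwise it tends to $\lim r(3h-r)/(2h^2)$, which is less than one because $\lim h/r>1$. ∎

The leading terms are as follows.

| Surplus $r=k-d$ | Random sampling or norm thresholding | Best online | Best offline |
|---|---|---|---|
| $r=0$ | order $d$ | order $d/\log n$ | $\frac{3\sqrt3}8\,d/\sqrt H$ |
| $\log n\ll r\ll\sqrt H$ | $d/r$ | $d/r$ | $\frac{3\sqrt3}8\,d/\sqrt H$ |
| $r\gg\sqrt H$ | $d/r$ | $d/r$ | $d/r$ |

## 5 Conclusion

With one label per coefficient, online selection is worth on the order of $\log n$ additional random labels. Offline selection is worth $\frac8{3\sqrt3}\sqrt{\log\binom nk}$ of them. Two questions remain. We have not found the exact online constant when $r=O(\log n)$. Also, Theorem 3.2 is an existence result, and we do not know whether a polynomial-time offline algorithm can beat the online order.

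# Appendix

A *Gaussian* matrix or vector has i.i.d. $\mathcal N(0,1)$ entries. To prove a limit it suffices to prove it along a further subsequence of every subsequence. We therefore assume freely that ratios such as $r/d$, $r/\sqrt H$ and $n/k$ converge in $[0,\infty]$.

## A Standard Facts

**(F1)** [22] If $\mathbf X$ is $k\times d$ Gaussian, $W=\mathbf X^T\mathbf X$ and $r\ge4$, then
$$\mathbf E\,T=\frac d{r-1},\qquad \mathrm{Var}\,T=\frac{2d(k-1)}{r(r-1)^2(r-3)},\qquad \mathbf E\,\mathrm{Tr}\,W^{-2}=\frac{d(k-1)}{r(r-1)(r-3)}.$$
In particular $T=(1+o_P(1))d/r$ when $r\to\infty$.

**(F2)** [15] A $\Lambda$-Lipschitz function $F$ of a Gaussian vector satisfies $\mathbf Ee^{t(F-\mathbf EF)}\le e^{t^2\Lambda^2/2}$ for all real $t$, and $\mathrm{Var}\,F\le\Lambda^2$.

**(F3)** [16, 21] The vector of ordered singular values is a $1$-Lipschitz function of the matrix in Frobenius norm. For $q\le d$, a $q\times d$ Gaussian matrix satisfies $\mathbf P(s_{\min}<\sqrt d-\sqrt q-t)\le2e^{-t^2/2}$.

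**(F4)** [14] Let $0\preceq P\preceq I$ have trace $a>0$, and let $x$ be Gaussian. Each of the events $x^TPx>a+2\sqrt{au}+2u$ and $x^TPx<a-2\sqrt{au}$ has probability at most $e^{-u}$.

**Lemma A.1.** *Let $A\succeq0$ be $d\times d$ of rank $q<d$, and let $D$ be the diagonal matrix of its nonzero eigenvalues. Let $G$ be $m\times d$ Gaussian with $m\ge d-q$. Then $\mathrm{Tr}(A+G^TG)^{-1}$ has the law of*
$$R=\mathrm{Tr}\,K+\mathrm{Tr}\,M^{-1}+\mathrm{Tr}(KV^TM^{-1}V),\qquad K=(D+U^TU)^{-1}.\tag{2}$$
*Here $M,U,V$ are independent, $M$ is Wishart of dimension $d-q$ with $m$ degrees of freedom, and $U$, $V$ are Gaussian of sizes $(m-d+q)\times q$ and $(d-q)\times q$.*

*Proof.* Rotate so that $A=\mathrm{diag}(D,0)$, and split the columns as $G=(G_1,G_2)$. Put $M=G_2^TG_2$ and $V=M^{-1/2}G_2^TG_1$. Let $U$ hold the coordinates of $G_1$ in an orthonormal basis of the orthogonal complement of the range of $G_2$. Given $G_2$, the matrices $U$ and $V$ are independent and Gaussian. The Schur complement of the block $M$ in $A+G^TG$ is $D+U^TU$. Block inversion gives (2). ∎

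## B Proof of Theorem 3.1

If $r\ge\frac12\log n$, the algorithm is random sampling and (F1) applies. Assume $r<\frac12\log n$. We run the distance test on an infinite stream, and check afterwards that it finishes in time.

Let $B$ be the matrix of the first $t<d$ accepted vectors, and let $T_t=\mathrm{Tr}(BB^T)^{-1}$, with $T_0=0$. Let $x$ be the next accepted vector, $z$ its component orthogonal to the rows of $B$, and $y=(BB^T)^{-1/2}Bx$. Block inversion gives
$$\frac{1+T_{t+1}}{1+T_t}=1+\frac{\zeta}{\|z\|^2},\qquad \zeta=\frac{1+y^T(BB^T)^{-1}y}{1+T_t}.$$
Given the past, $y$ is Gaussian and independent of $z$, and $\|z\|^2$ is a $\chi^2_m$ variable conditioned to be at least $\Gamma^2$, where $m=d-t$. Since $\zeta$ is a convex combination of $1$ and squared standard normals, it has mean $1$ and second moment at most $3$. Hence, given the past,
$$\mathbf E\frac\zeta{\|z\|^2}\le\frac1{\max(m-2,\Gamma^2)},\qquad \mathbf E\frac{\zeta^2}{\|z\|^4}\le\frac3{\max(m-4,\Gamma^2)^2}.\tag{3}$$
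Over $1\le m\le d$, the first bounds sum to at most $1+\log(d/\Gamma^2)+o(1)$, and the second to $O(\Gamma^{-2})$. Chebyshev's inequality for martingales gives $\log(1+T_d)\le1+\log(d/\Gamma^2)+o_P(1)$. As $2e/3<2$, we get $T_d\le2d/\log n$ w.h.p. The last $r$ rows can only decrease $T$.

The acceptance probability is always at least $\mathbf P(\chi_1^2\ge\Gamma^2)=n^{-3/4+o(1)}$. For $m\ge2\Gamma^2$ it is at least $1-8/m$. The expected number of rejections is therefore at most $n^{3/4+o(1)}$. W.h.p. there are fewer than $n^{4/5}<n-k$ rejections, so the end of the stream never forces an acceptance. ∎

## C The Laplace Transform of the Trace

Fix $\rho\ge0$ and $\tau>0$. For $x\in(0,1]$ let $\varphi(x)>\rho$ solve
$$\varphi^2(\varphi-\rho)=4\tau x .$$
Then $\varphi$ is increasing, and $\varphi-\rho\le(4\tau x)^{1/3}\le\varphi$. Put $h_1=\varphi(1)$. The substitution $v=\varphi(x)$ gives
$$\mathcal I(\tau):=\int_0^1\frac{(\varphi-\rho)^2}{8x}dx=I_\rho(h_1),\qquad \mu(\tau):=\int_0^1\frac{dx}\varphi=\frac{3h_1-\rho}{2h_1^2}.\tag{4}$$
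Let $J(\tau)=\mathcal I(\tau)+\tau\mu(\tau)$. Since $\varphi(x)$ minimizes $(v-\rho)^2/(8x)+\tau/v$ over $v>0$, we have $J'=\mu$.

**Lemma C.1.** *Let $c\sqrt d\le g=o(d)$ for some $c>0$, and suppose $r/g\to\rho<\infty$. Put $\theta=\tau g^3/d$. For a $k\times d$ Gaussian matrix,*
$$Z(\theta):=\mathbf Ee^{-\theta T}=\exp\{-(J(\tau)+o(1))g^2\}.$$

*Proof.* By [6], the singular values have the same law as those of a bidiagonal matrix with independent entries $\chi_{r+1},\dots,\chi_{r+d}$ on the diagonal and $\chi_1,\dots,\chi_{d-1}$ next to it. Summing the squared entries of its inverse gives
$$T=\sum_{j=1}^du_j,\qquad a_ju_j=1+b_ju_{j-1},\qquad u_0=0,\tag{5}$$
with independent $a_j\sim\chi^2_{r+j}$ and $b_j\sim\chi^2_{j-1}$. Put $\delta_j=\frac g2(\varphi(j/d)-\rho)$.

*Lower bound.* Let $Q$ be the product law under which $a_j\sim\chi^2_{r+j+\delta_j+2}$ and $(1+\delta_j/j)b_j\sim\chi^2_{j-1}$. By Jensen's inequality,
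$$\log Z\ge-\theta\,\mathbf E_QT-\mathrm{KL}(Q\|\mathbf P).$$
Raising the shape of a gamma law from $\alpha$ to $\alpha+s$ has divergence $\int_0^sv\,\psi'(\alpha+v)dv\le\frac{s^2}2(\alpha^{-1}+\alpha^{-2})$, where $\psi'$ is the trigamma function. Dividing the variable by $\gamma\ge1$ has divergence $\alpha(\log\gamma+\gamma^{-1}-1)\le\alpha(\gamma-1)^2/2$. Using $\delta_j=O(g(j/d)^{1/3})$, we obtain
$$\mathrm{KL}(Q\|\mathbf P)\le\sum_j\Big[\frac{(\delta_j+2)^2}{4j}\Big(1+\frac2j\Big)+\frac{\delta_j^2}{4j}\Big]=(\mathcal I(\tau)+o(1))g^2 .$$
By (5), the numbers $v_j=j\,\mathbf E_Qu_j$ satisfy
$$\Big(1+\frac{r+\delta_j}j\Big)v_j=1+\frac{v_{j-1}}{1+\delta_j/j}.$$
The fixed point of the $j$-th step is $v_j^*=\big(\frac{r+\delta_j}j+\frac{\delta_j}{j+\delta_j}\big)^{-1}$. It increases with $j$, because $\delta_j/j$ is proportional to $\varphi(j/d)^{-2}$. By induction $v_j\le v_j^*$, that is,
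$$g\,\mathbf E_Qu_j\le g\Big(r+\delta_j+\frac{\delta_j}{1+\delta_j/j}\Big)^{-1}.$$
The right side tends to $1/\varphi(x)$ when $j/d\to x>0$. For large $d$ it is at most $2/\varphi(j/d)$ for all $j$. Dominated convergence gives $\theta\,\mathbf E_QT\le(\tau\mu(\tau)+o(1))g^2$, as required.

*Upper bound.* Fix $\eta\in(0,1)$, and let $j$ range over $j_0=\lceil\eta d\rceil,\dots,d$. Put $\omega_j=\delta_j/2$ and $p_{j_0}=1$. For $j>j_0$ put $p_j=g\varphi(j/d)/j$, which is $o(1)$. Let $\mathrm{ent}(p)=-p\log p-(1-p)\log(1-p)$. The weighted arithmetic-geometric mean inequality applied to (5) gives
$$\log a_j+\log u_j\ge(1-p_j)(\log b_j+\log u_{j-1})+\mathrm{ent}(p_j).$$
Multiply by $\omega_j$ and sum. The net coefficient of $\log u_j$ on the left is $c_j=\omega_j-(1-p_{j+1})\omega_{j+1}$ for $j<d$, and $c_d=\omega_d$. For $j<d$ we have $c_j=p_{j+1}\omega_{j+1}+O(g/d)$, which is positive and of order $g^2/d$. Since $c\log u\le\theta u+c\log\frac c{e\theta}$ for $c,u>0$,
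$$-\theta T\le\sum_j\Big\{\omega_j\big[\log a_j-(1-p_j)\log b_j-\mathrm{ent}(p_j)\big]+c_j\log\frac{c_j}{e\theta}\Big\}.$$
Exponentiate and take expectations. By independence the expectation factorizes, and
$$\log\mathbf E(\chi^2_\nu)^s=s\log\nu+\frac{s^2}\nu+O\Big(\frac{|s|}\nu+\frac{|s|^3}{\nu^2}\Big)\qquad(|s|\le\nu/4).$$
The indices $j_0$ and $d$ contribute $O(g\log d)=o(g^2)$ to the resulting bound on $\log Z$. Each other index contributes, uniformly,
$$\frac{\omega_jr+2\omega_j^2}j+p_j\omega_j\log\frac{jp_jc_j}{e^2\theta}+o(g^2/d).$$
The equation defining $\varphi$ says that $jp_j^2\omega_j=\theta$, so the logarithm tends to $-2$. With $x=j/d$, the contribution is therefore
$$-\frac{g^2}d\Big[\frac{(\varphi(x)-\rho)^2}{8x}+\frac\tau{\varphi(x)}+o(1)\Big].$$
Sum over $j$, let $d\to\infty$, and then let $\eta\to0$. ∎

Let $\mathbf P_\tau$ be the law on $k\times d$ matrices with density $f=e^{-\theta T}/Z(\theta)$ relative to the Gaussian law. Chernoff's bound, with Lemma C.1 applied slightly above and below $\tau$, shows that
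$$gT/d\to J'(\tau)=\mu(\tau)\quad\text{in }\mathbf P_\tau\text{-probability}.\tag{6}$$

**Lemma C.2.** *If in addition $g=O(\sqrt d)$, then for some $c'>0$ we have $\lambda_{\min}(\mathbf X^T\mathbf X)\ge c'/\sqrt{\log d}$ w.h.p. under $\mathbf P_\tau$.*

*Proof.* Under $\mathbf P_\tau$, the eigenvalues have density proportional to
$$\prod_i\lambda_i^{(r-1)/2}e^{-\lambda_i/2-\theta/\lambda_i}\prod_{i<j}|\lambda_i-\lambda_j|,$$
by the Wishart eigenvalue formula [17]. Write $t_a=\sum_i\lambda_i^{-a}$ and $p=\lceil\log d\rceil$. Integrate the divergence of this density times the vector field $(\lambda_i^{-p})_i$. There are no boundary terms, so
$$2\theta\,\mathbf E_\tau t_{p+2}=\mathbf E_\tau\Big[t_p+(p+1-r)t_{p+1}+\sum_{a=1}^pt_at_{p+1-a}\Big]\le(2p+1)\,\mathbf E_\tau[(1+T)t_p].$$
The inequality uses $t_{p+1}\le t_1t_p$ and, by log-convexity, $t_at_{p+1-a}\le t_1t_p$. Since $t_p\le d^{2/(p+2)}t_{p+2}^{p/(p+2)}$, Hölder's inequality gives
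$$(\mathbf E_\tau t_{p+2})^{2/(p+2)}\le\frac{Cp}\theta\,\|1+T\|_{L^{(p+2)/2}(\mathbf P_\tau)}.$$
We have $\mathbf P_\tau(\theta T>x)\le e^{-x}/Z(\theta)$, so the norm is $O(1+(g^2+p)/\theta)$. Both $g$ and $\theta$ have order $\sqrt d$, so the right side is $O(\log d)$. Apply Markov's inequality to $\lambda_{\min}^{-p-2}\le t_{p+2}$. ∎

## D Overlapping Subsets

Keep the assumptions of Lemma C.1. Let $f_q$ be the conditional expectation of $f$ given the first $q$ rows, under the Gaussian law.

**Lemma D.1.** *Fix $\eta\in(0,1)$. There is $C=C(\eta,\tau,\rho)$ such that, uniformly in $0\le q\le(1-\eta)d$,*
$$\mathbf Ef_q^2\le(1+o(1))\exp(Cqg^4/d^3).$$

*Proof.* We have $f_0=1$, so let $q\ge1$. Let $s=(s_1,\dots,s_q)$ be the singular values of the first $q$ rows. By Lemma A.1 with $m=k-q$ and $D=\mathrm{diag}(s_i^2)$,
$$Z(\theta)f_q=\Phi(s):=\mathbf Ee^{-\theta R}.$$
The function $\Phi$ is nondecreasing in each $s_i$. Put $s_0=\eta\sqrt d/4$. We first bound the gradient of $\log\Phi$ on $[s_0,\infty)^q$.

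On this set $\mathrm{Tr}\,K\le C_0:=16/\eta^2$. Also, by (2), the value of $T$ for a $k\times d$ Gaussian matrix stochastically dominates $\mathrm{Tr}\,M^{-1}$. Jensen's inequality over $V$ therefore gives
$$\Phi(s)\ge e^{-C_0\theta}\,\mathbf Ee^{-(1+C_0)\theta\,\mathrm{Tr}M^{-1}}\ge e^{-C_0\theta}Z((1+C_0)\theta)\ge e^{-Cg^2}.$$
The last step uses Lemma C.1 and $\theta=o(g^2)$. Let $\langle\cdot\rangle$ denote expectation over $(M,U,V)$ with weight $e^{-\theta R}/\Phi(s)$. Since $\langle e^{\theta R}\rangle=1/\Phi(s)$, Jensen's inequality yields
$$\theta\langle\mathrm{Tr}\,M^{-1}\rangle\le\theta\langle R\rangle\le Cg^2.\tag{7}$$
Write $K_i$ for the $i$-th column of $K$. Differentiating (2),
$$\partial_i\log\Phi=2\theta s_i\,\big\langle\|K_i\|^2+\|M^{-1/2}VK_i\|^2\big\rangle .$$
Given $(M,U)$, the weighted law of $V$ is centered normal with covariance at most the identity, because $R$ is a constant plus a nonnegative quadratic form in $V$. So the conditional mean of $\|M^{-1/2}VK_i\|^2$ is at most $\|K_i\|^2\,\mathrm{Tr}\,M^{-1}$. Moreover $K\preceq D^{-1}$ gives $\|K_i\|^2\le\|K\|K_{ii}\le s_0^{-2}s_i^{-2}$. With (7),
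$$0\le\partial_i\log\Phi\le2s_0^{-3}\,\theta\,(1+\langle\mathrm{Tr}\,M^{-1}\rangle)\le Cg^2d^{-3/2}.$$

Define $F=\log\Phi(\max(s_1,s_0),\dots,\max(s_q,s_0))$. By (F3), it is a $\Lambda$-Lipschitz function of the first $q$ rows, with $\Lambda^2=Cqg^4/d^3$. Always $\Phi(s)\le e^F$. Equality holds on $\mathcal G=\{\min_is_i\ge s_0\}$, and $\mathbf P(\mathcal G^c)\le2e^{-\eta^2d/32}$ by (F3). By (F2) and Cauchy–Schwarz,
$$|\mathbf E[F\mid\mathcal G]-\mathbf EF|\le\Lambda\,\mathbf P(\mathcal G^c)^{1/2}/\mathbf P(\mathcal G)\le\Lambda^2+o(1).$$
Thus $Z(\theta)=\mathbf E\Phi(s)\ge\mathbf P(\mathcal G)e^{\mathbf E[F\mid\mathcal G]}\ge(1-o(1))e^{\mathbf EF-\Lambda^2}$. On the other hand, $Z(\theta)^2\,\mathbf Ef_q^2\le\mathbf Ee^{2F}\le e^{2\mathbf EF+2\Lambda^2}$. Hence $\mathbf Ef_q^2\le(1+o(1))e^{4\Lambda^2}$. ∎

## E Proof of Theorem 3.2

In Steps 1 to 3, assume $r/\sqrt H\to\rho<\infty$ and put $g=\sqrt H$. By (1), $r=o(d)$ and $c\sqrt d\le g=o(d)$, so Appendices C and D apply. Let $\tau_*$ solve $\mathcal I(\tau_*)=1$. By (4), continuity, and the scaling $I_r(h)=g^2I_{r/g}(h/g)$, the claim is that $gT^*/d\to\mu(\tau_*)$ in probability.

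**Step 1: lower bound.** For one subset, Markov's inequality and Lemma C.1 give
$$\mathbf P\big(gT/d\le\mu(\tau_*)-\varepsilon\big)\le e^{g^2[\tau_*(\mu(\tau_*)-\varepsilon)-J(\tau_*)+o(1)]}=e^{-H(1+\tau_*\varepsilon+o(1))}.$$
A union bound over the $e^H$ subsets finishes this step.

**Step 2: second moment.** Fix $\tau<\tau_*$, and $\varepsilon>0$ so small that $\mathcal I(\tau)+\tau\varepsilon<1-\varepsilon$. Let $\mathcal E$ be the set of $k\times d$ matrices with $|gT/d-\mu(\tau)|\le\varepsilon$. If $n/k$ is bounded, also require the eigenvalue bound of Lemma C.2. Define
$$N=e^{-H}\sum_{|S|=k}(f\mathbf 1_{\mathcal E})(\mathbf X_S).$$
By (6) and Lemma C.2, $\mathbf EN=\mathbf P_\tau(\mathcal E)\to1$. By Lemma C.1, $f\le e^{(1-\varepsilon)H}$ on $\mathcal E$ for large $d$.

For two subsets sharing $q$ rows, the expected product of their terms is at most $\mathbf Ef_q^2$, and also at most $e^{(1-\varepsilon)H}$. Let $O$ be the overlap of two independent uniform $k$-subsets. Lemma D.1 gives
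$$\mathbf EN^2\le(1+o(1))\,\mathbf Ee^{aO}+e^{(1-\varepsilon)H}\,\mathbf P(O>(1-\eta)d),\qquad a=CH^2/d^3 .$$

Put $L=\log(n/k)$, which is bounded away from zero and is $o(d)$. An overlap above $(1-\eta)d$ means that at most $2\eta k$ elements have been exchanged. Given the first subset, the number of such second subsets is at most
$$\Big(\frac e{2\eta}\Big)^{2\eta k}\Big(\frac{en}{2\eta k}\Big)^{2\eta k}.$$
Since $H\ge kL$, this is at most $e^{\varepsilon H/2}$ for a small fixed $\eta$. The second term in the bound on $\mathbf EN^2$ is then at most $e^{-\varepsilon H/2}$.

For the first term, comparison with sampling with replacement [12, Theorem 4] gives
$$\log\mathbf Ee^{aO}\le ke^{-L}(e^a-1),\qquad a\le C(1+L)^2/d.$$
If $a\le1$, this is $O((1+L)^2e^{-L})$. If $a>1$, then $L\ge c\sqrt d$ and $a=o(L)$, so it is $o(1)$.

Hence $\mathbf P(N>0)\ge(\mathbf EN)^2/\mathbf EN^2$ is bounded away from zero, and it tends to one if $n/k\to\infty$. In the latter case, letting $\varepsilon\to0$ and $\tau\uparrow\tau_*$ proves the theorem.

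**Step 3: bounded $n/k$.** Let $\mathcal A$ be the set of $n\times d$ matrices with a row submatrix in $\mathcal E$. The Frobenius distance from the data matrix to $\mathcal A$ has variance at most one by (F2). It vanishes with probability bounded away from zero, so its mean is bounded. W.h.p. it is therefore less than $(\log d)^{1/10}$.

On that event some $\mathbf X_S$ is within this distance of a matrix $\mathbf X'\in\mathcal E$. Compare their ordered singular values by (F3). Each index with $s_i(\mathbf X_S)<(1-\varepsilon)s_i(\mathbf X')$ contributes at least $c'\varepsilon^2/\sqrt{\log d}$ to the squared distance. For large $d$ there are thus at most $j=\lceil(\log d)^{4/5}\rceil$ such indices. Letting $\varepsilon\to0$ and $\tau\uparrow\tau_*$ slowly, we have shown:

> $(\ast)$ W.h.p. there is a $k$-subset for which the sum of $s_i^{-2}$, over all but the $j$ smallest singular values, is at most $T_0=(1+o(1))\mu(\tau_*)d/g$.

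We now repair the omitted singular values. Let $m=\lceil(\log d)^{9/10}\rceil$. Suppose the reciprocals of all but the $j$ smallest eigenvalues of a matrix $A\succeq0$ sum to at most $T_0$. Let $G$ be an independent Gaussian matrix with $m$ rows. Set those $j$ eigenvalues to zero, which can only increase $\mathrm{Tr}(A+G^TG)^{-1}$, and apply Lemma A.1. The first term of (2) is at most $T_0$. By (F1), the other two have total mean at most $(1+T_0)j/(m-j-1)=o(T_0)$. So
$$\mathrm{Tr}(A+G^TG)^{-1}\le(1+o_P(1))T_0.\tag{8}$$

If $r\ge m$, apply $(\ast)$ to the first $n-m$ observations with budget $k-m$. Add the last $m$ observations and use (8).

If $r<m$, then $\rho=0$. Apply $(\ast)$ to the first $d-m$ coordinates of the first $n-\lceil n^{9/10}\rceil$ observations, with budget $d-m$. This selects a square matrix $B$. The full selected rows have Gram matrix $BB^T+G^TG$, where $G^T$ holds their $m$ unused coordinates and is Gaussian and independent of $B$. So (8) bounds the trace of its inverse. Choose $m$ further rows from the unused observations by the distance test of Appendix B. W.h.p. this takes fewer than $n^{4/5}$ rejections. By (3) and $m=o(\Gamma^2)$, it multiplies one plus the inverse trace by $1+o_P(1)$. Finally add any $r$ rows.

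In both cases the modified parameters satisfy (1), have the same $\rho$, and change $H$ by a factor $1+o(1)$ by Stirling's formula. Hence $gT^*/d\le\mu(\tau_*)+o_P(1)$.

**Step 4: $r/\sqrt H\to\infty$.** Here $h/r\to1$, so the claim is $T^*=(1+o_P(1))d/r$. The upper bound is (F1).

If $r=o(d)$, use Lemma C.1 with $g=r$ and $\rho=1$. Then $J(\tau)/\tau\ge\mu(\tau)\to1$ as $\tau\to0$. For a small fixed $\tau$, Markov's inequality gives $\mathbf P(T\le(1-\varepsilon)d/r)\le e^{-c_\varepsilon r^2}$. Since $H=o(r^2)$, the union bound applies.

If $r\ge cd$, use $T\ge\tilde T=\mathrm{Tr}(W+\varepsilon kI)^{-1}$. By (F1),
$$\mathbf E\tilde T\ge\mathbf ET-\varepsilon k\,\mathbf E\,\mathrm{Tr}\,W^{-2}\ge(1-O(\varepsilon))d/r.$$
By (F3), $\tilde T$ is Lipschitz with constant $\sqrt d\,(\varepsilon k)^{-3/2}$. By (F2), it falls $\varepsilon d/k$ below its mean with probability at most $e^{-\varepsilon^5kd/2}$. Since $H\le k\log n=o(kd)$, the union bound applies again. ∎

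## F Proof of Theorem 4.1

If $r\ge cd$, the claim follows from Step 4 above. Assume $r=o(d)$. Fix a small $\kappa>0$. In this section $C$ denotes absolute constants.

We may assume that $r\ge2\kappa^{-4}\log n$ and that exactly $k$ points are accepted. To arrange this, enlarge the budget if necessary, and accept all remaining observations as soon as their number equals the unused budget. This only enlarges the selected set, and it preserves (1) and $r=o(d)$. It now suffices to prove that, for large $d$, with probability at least $1-3/n$,
$$T\ge\big(1-C\kappa\log(1/\kappa)\big)\,d/r .\tag{9}$$

**The potential.** Let $A_t$ be the sum of $xx^T$ over the first $t$ accepted vectors. Almost surely it has rank $\min(t,d)$. Let $e_j=e_j(A_t)$ be the $j$-th elementary symmetric polynomial of its eigenvalues. For $r<p\le t\le k$ and $1\le w\le t-r$, define
$$\psi_p=\frac{p\,e_{t-p}}{e_{t-p+1}},\qquad \Psi(t,w)=(\psi_{r+1}\cdots\psi_{r+w})^{1/w}=\Big(\frac{(r+w)!}{r!}\,\frac{e_{t-r-w}}{e_{t-r}}\Big)^{1/w}.$$
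The $e_j$ are also the symmetric polynomials of the $t$ eigenvalues of the Gram matrix of the accepted vectors. Newton's inequalities in these $t$ variables say that $\psi_p/(t-p+1)$ is nonincreasing in $p$. Its value at $p=t$ is $t/\mathrm{Tr}A_t$. Consequently $\psi_p$ is nonincreasing in $p$, $\Psi(t,w)$ is nonincreasing in $w$, and
$$\Psi(t,w)\ge\frac{(t-r-w)\,t}{\mathrm{Tr}A_t}.\tag{10}$$
With $j=t-r$ and $\Psi=\Psi(t,w)$, we also get
$$\frac{e_{j-w+1}}{e_{j-w}}=\frac{r+w}{\psi_{r+w}}\ge\frac{r+w}\Psi,\qquad \frac{e_{j+1}}{e_j}\le\frac r{\psi_{r+1}}\le\frac r\Psi .\tag{11}$$
The bound on $e_{j+1}/e_j$ is one more instance of Newton's inequalities.

**One step.** Let $\lambda\in\mathbf R^d$ be the spectrum of $A_t$, and let $\lambda_{-i}$ omit its $i$-th entry. For $0\le j\le\min(t,d-1)$, let $P_j$ have the eigenvectors of $A_t$ and the eigenvalues $e_j(\lambda_{-i})/e_j(\lambda)$. Expanding $\det(I+z(A_t+xx^T))$ in $z$ gives
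$$e_{j+1}(A_t+xx^T)=e_{j+1}+e_j\,x^TP_jx .$$
We have $0\preceq P_j\preceq I$ and $\mathrm{Tr}P_j=d-j$. We also have $P_j\preceq P_{j-1}$. Indeed, after substituting $e_j(\lambda)=e_j(\lambda_{-i})+\lambda_ie_{j-1}(\lambda_{-i})$, this follows from $e_j(\lambda_{-i})e_{j-2}(\lambda_{-i})\le e_{j-1}(\lambda_{-i})^2$.

Let $t<k$ and $j=t-r$, and let $\ell=k-t$ be the remaining budget. If $x$ is accepted next, then by (11),
$$\Big(\frac{\Psi(t+1,w)}{\Psi(t,w)}\Big)^w=\frac{e_{j-w+1}/e_{j-w}+x^TP_{j-w}x}{e_{j+1}/e_j+x^TP_jx}\ge1+\frac{w/\Psi+x^T(P_{j-w}-P_j)x}{r/\Psi+x^TP_jx}.\tag{12}$$
Both $P_j$ and $P_{j-w}-P_j$ lie between $0$ and $I$. Their traces are $\ell$ and $w$.

**The good event.** Put $t_0=\lceil\kappa d\rceil$ and $u=\kappa^4r\ge2\log n$. For $0\le\ell\le k-t_0$, put
$$\gamma_\ell=\kappa\Big(\frac r{\max(\ell,r)}\Big)^{1/4},\qquad w_\ell=\big\lceil\gamma_\ell^2\max(\ell,r)\big\rceil .$$
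Then $w_\ell$ is nondecreasing in $\ell$, $w_\ell=o(d)$ uniformly, and $u/w_\ell\le\gamma_\ell^2$. Write $\Psi_t=\Psi(t,w_{k-t})$ for $t_0\le t\le k$.

Each arriving vector is independent of the current state of the algorithm. Apply (F4) and a union bound over the $n$ arrivals. With probability at least $1-3ne^{-u}\ge1-3/n$, every arrival $x$ satisfies $\|x\|^2\le2d$, and every arrival that occurs while $t_0\le t<k$ satisfies
$$x^TP_jx\le\bar\ell:=\ell+2\sqrt{\ell u}+2u,\qquad x^T(P_{j-w}-P_j)x\ge(1-2\gamma)w,$$
where $w=w_\ell$ and $\gamma=\gamma_\ell$. The rest of the proof is deterministic on this event.

By (10), $\Psi_{t_0}\ge\kappa/3$ for large $d$. Shrinking $w$ does not decrease the potential, so (12) gives
$$\Big(\frac{\Psi_{t+1}}{\Psi_t}\Big)^w\ge1+\frac{(1-2\gamma)\,w\,(1+1/\Psi_t)}{\bar\ell+r/\Psi_t}.\tag{13}$$
In particular $\Psi_t$ is nondecreasing.

**Up to $d$ labels.** Let $t_0\le t<d$, so that $\ell>r$. Convexity of $y\mapsto\log(1+e^y)$ gives
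$$\log\frac{1+\Psi_{t+1}}{1+\Psi_t}\ge\frac{\Psi_t}{1+\Psi_t}\log\frac{\Psi_{t+1}}{\Psi_t}.$$
Combine this with (13) and $\log(1+a/b)\ge a/(a+b)$ to obtain
$$\log\frac{1+\Psi_{t+1}}{1+\Psi_t}\ge\frac{1-2\gamma}{\bar\ell+w+(r+w)/\Psi_t}\ge\frac1\ell-\frac{C\gamma_\ell}\ell-\frac r{\ell^2\Psi_t}.\tag{14}$$
The last step uses $u=\gamma^4\ell$, $w\le2\gamma^2\ell$ and $w/\Psi_t\le6\gamma\ell$.

We sum (14), noting that $\sum_{\ell>r}\gamma_\ell/\ell\le4\kappa$. Over $\ell>\sqrt{rd}$, the last terms total $O(\kappa^{-1}\sqrt{r/d})=o(1)$, while the sum of $1/\ell$ diverges. So $\Psi_t\to\infty$ uniformly over the times with $\ell\le\sqrt{rd}$. It follows that the last terms also total $o(1)$ over $r<\ell\le\sqrt{rd}$. Summing over all $r<\ell\le k-t_0$ now gives, for large $d$,
$$\Psi_d\ge(1-C\kappa)\,d/r.\tag{15}$$

**The last $r$ labels.** For $1\le\ell\le r$ we have $\gamma=\kappa$ and $w=\lceil\kappa^2r\rceil$. Also $r/\Psi_t\le u$ for large $d$, by (15). Put $v=\lceil4\kappa^3r\rceil$. The denominator in (13) is at most
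$$\ell+2\sqrt{\ell u}+3u\le(1+\kappa)(\ell+v).$$
Since $1+cy\ge(1+y)^c$ for $0\le c\le1$ and $y\ge0$,
$$\Big(\frac{\Psi_k}{\Psi_d}\Big)^w\ge\prod_{\ell=1}^r\Big(1+\frac w{\ell+v}\Big)^{1-3\kappa}\ge\binom{r+w}w^{1-3\kappa}\binom{v+w}v^{-1}.$$
Finally, $T=\mathrm{Tr}A_k^{-1}$, and $e_{d-w}(A_k)/e_d(A_k)=e_w(A_k^{-1})\le T^w/w!$. So $\Psi_k^w\le\binom{r+w}wT^w$, and therefore
$$\log\frac T{\Psi_d}\ge-3\kappa\log\frac{e(r+w)}w-\frac vw\log\frac{e(v+w)}v\ge-C\kappa\log\frac1\kappa .$$
Together with (15), this proves (9). Choose $\kappa$ so that $C\kappa\log(1/\kappa)\le\varepsilon$, and take $C_\varepsilon=3\kappa^{-4}$. ∎
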